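# Order in the First Round! An Optimal $k$-Approximation for Round-Robin Reviewer Assignment

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how to order $n$ papers so that Reviewer Round Robin (RRR), which assigns up to $k$ reviewers per paper and is envy-free up to one item (EF1), attains high welfare. Payan and Zick give a $(1+\gamma)$-approximation to the best order, assuming that an associated set function is monotone and $\gamma$-weakly submodular. We remove this assumption. An order read off one maximum-weight matching is a $k$-approximation for all nonnegative affinities, reviewer capacities, and constraints internal to a paper's bundle. When their assumption does hold and $n\ge4$, this order, and in fact every order, has ratio at most $e^{2/n}\gamma^{2/(n\ln(n-1))}<1+\gamma$.

The factor $k$ is optimal for every fixed $k\ge2$. Attaining a $1/(k-\varepsilon)$ fraction of the best round-robin welfare is NP-hard, even for algorithms that may return any EF1 allocation with at most $k$ reviewers per paper. For unit capacities without additional constraints, our order is also a $(2\lfloor\log_2n\rfloor+1)$-approximation. When $k$ is unbounded, this is optimal up to a factor $(\log\log n)^{O(1)}$ unless P = NP.

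## 1 Introduction

A conference relies on its reviewers to judge submissions, and the quality of those judgments depends on who reads what. Assignment systems therefore compute an affinity score for each paper and reviewer, and look for an assignment of high total affinity, or *welfare*. Welfare alone does not protect individual authors, since a few papers may end up with all the experts in an area.

Payan and Zick (2021, 2022) address this with envy-freeness up to one item (EF1). Their Reviewer Round Robin (RRR) mechanism fixes an order of the papers and lets them choose reviewers in turn for $k$ rounds. Every order gives an EF1 allocation, but the welfare can vary widely: a nearly indifferent paper that chooses early may take the only suitable reviewer of a later paper.

To select the order, they propose Greedy Reviewer Round Robin (GRRR). Their main theorem states that GRRR is a $(1+\gamma)$-approximation, where $\gamma$ measures how far a rescaled welfare function is from being submodular. No bound on $\gamma$ is known in advance. On their two large datasets, both with $k=3$, they estimate it at $17.41$ and $50.62$. This leads to our question: what is the best ratio that an efficient algorithm can *guarantee*?

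### 1.1 Our Contributions

We analyze Matched Reviewer Round Robin (MRRR), which chooses an order maximizing the welfare of the first round. If each paper's constraints depend only on its own bundle, MRRR is a $k$-approximation, even against the best assignment with no fairness requirement (Theorem 3.1). In contrast, the ratio of GRRR can be linear in $n$ already for $k=2$ (Proposition 3.1).

We also improve the theorem of Payan and Zick under its own hypothesis. For $n\ge4$, the factor $1+\gamma$ can be replaced by the smaller factor $e^{2/n}\gamma^{2/(n\ln(n-1))}$, which is $1+O(1/n)$ when $\gamma$ is polynomial in $n$ (Theorem 3.2). This bound holds for every order. Thus $\gamma$ is enormous whenever the choice of order changes the welfare by a constant factor.

For large $k$, MRRR is a $(2\lfloor\log_2n\rfloor+1)$-approximation when capacities are one and there are no additional constraints. The same holds with arbitrary capacities and conflicts of interest for round-robin without RRR's envy test (Theorem 4.1). For RRR itself, capacity two already makes a polynomial loss unavoidable unless P = NP (Proposition 4.1).

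Our main technical result is that these guarantees are essentially the best possible unless P = NP (Theorem 5.1). For every fixed $k\ge2$, no polynomial-time algorithm attains ratio $k-\varepsilon$. For unbounded $k$, none attains ratio $\log n/(\log\log n)^{c}$, where $c$ is an absolute constant. Both statements hold with unit capacities and no constraints. They compare against the best round-robin order, but apply to algorithms that return any feasible EF1 allocation, including an incomplete one.

### 1.2 Related work

The closest work is that of Payan and Zick, who prove the ratio $1+\gamma^2$ in their conference paper (2022) and $1+\gamma$ in its extended arXiv version (2021). They also show that finding an exactly optimal order is NP-hard, building on Aziz, Walsh, and Xia (2015) and Aziz, Kalinowski, Walsh, and Xia (2016).

The upper bound of $k$ combines known ideas. Pareto optimal matchings are outcomes of serial dictatorships (Abdulkadiroğlu & Sönmez, 1998), and Caragiannis and Rathi (2023) study optimization over such one-round orders. Bei, Lu, Manurangsi, and Suksompong (2021) choose an order for its first round when bounding the price of round-robin. The main work here lies in showing that nothing better is possible.

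Celine, Suksompong, and Yuen (2025, Lemma 3.6) prove a logarithmic comparison between two round-based picking sequences with a common first round, and use it to study egalitarian welfare. The unit-capacity case of our Lemma 4.1 follows from theirs by prepending a dummy round. We borrow their induction and doubling idea, and extend the comparison to reviewers with capacities.

Barman, Ghalme, Jain, Kulkarni, and Narang (2019) and Bu, Li, Liu, Song, and Tao (2022) prove inapproximability of welfare maximization subject to EF1. Their bundle sizes are unrestricted, and their benchmark is the best EF1 allocation. As in that line of work, we use the envy of low-value agents to restrict high-value agents. Our good allocation must additionally come from a round-robin order. Decoding short lists of labels from a gadget follows the pattern of set cover reductions (Lund & Yannakakis, 1994).

## 2 Preliminaries

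There is a set $P$ of $n$ papers and a set $R$ of $m$ reviewers, both indexed. Paper $p$ has a rational affinity $v_p(r)\ge0$ for reviewer $r$, extended additively to sets. It ranks the reviewers by decreasing affinity, with ties going to the smaller index. We denote this strict ranking by $\succ_p$. We write $[n]=\{1,\dots,n\}$, and $X+y$ and $X-y$ for adding and removing an element.

An allocation $A$ gives each paper a set $A_p\subseteq R$, and its welfare is $\sum_pv_p(A_p)$. It is *EF1* if for all $p,p'$ with $A_{p'}\ne\emptyset$, some $r\in A_{p'}$ satisfies $v_p(A_p)\ge v_p(A_{p'}-r)$. Reviewer $r$ has an integer capacity $u_r\ge1$ and is *full* when assigned to $u_r$ papers.

Additional constraints are given by a polynomial-time predicate $C(p,r,A)$, which is true when $r$ may not be added to $A_p$. A forbidden pair stays forbidden as $A$ grows. Reviewer $r$ is *admissible* for $p$ if the pair is allowed under the empty allocation. We call $C$ *local* if $C(p,r,A)$ depends on $A$ only through $A_p$. Conflicts of interest are local, as is a ban on giving a paper two reviewers from one institution.

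An allocation is *feasible* if it respects capacities and gives each paper at most $k$ reviewers, all admissible. Let $\mathrm{OPT}^*$ be the maximum welfare of a feasible allocation.

Given an order $\mathcal O$ of some of the papers, RRR runs for $k$ rounds, and in each round the papers take turns according to $\mathcal O$. On its turn, $p$ *attempts* reviewers in the order $\succ_p$. It takes the first $r\notin A_p$ that is not full, is allowed by $C$, and passes the *envy test*: no paper that has attempted $r$ would violate EF1 toward $A_p+r$. If there is no such reviewer, the run stops. The outcome is feasible, satisfies $C$, and is EF1 (Payan & Zick, 2021, Theorem 3.1).

Let $U(\mathcal O)$ be the welfare of this outcome, and let $\mathrm{OPT}$ be the maximum of $U$ over orders of all $n$ papers. Thus $\mathrm{OPT}\le\mathrm{OPT}^*$. An order is a *$\rho$-approximation* if $\mathrm{OPT}\le\rho\,U(\mathcal O)$.

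The envy test never fails in the first round. Also, when there are no constraints, the first attempt that anyone makes on a reviewer succeeds. In that case the test never rejects a reviewer of capacity one.

In the instances we construct, there are no constraints, unspecified affinities are zero, and unspecified capacities are one. We always add $kn$ *fillers*, which have the smallest indices and are worth zero to everyone. Hence $m\ge kn$, and a paper that cannot take a reviewer of positive affinity takes a filler.

## 3 Fair and Efficient Assignment with Matched Reviewer Round Robin

A *matching* is a feasible allocation with at most one reviewer per paper. Let $W$ be the maximum welfare of a matching. MRRR (Algorithm 1) builds an order whose first round has welfare $W$. Here $\mathrm{rank}_p(r)\in[m]$ is the position of $r$ in $\succ_p$.

**Algorithm 1: Matched Reviewer Round Robin (MRRR)**

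1. Among matchings of welfare $W$, find a matching $\mu$ maximizing $\sum_{p\text{ matched}}\big(m+1-\mathrm{rank}_p(\mu(p))\big)$.
2. Let $\mathcal O$ be empty, and set $c_r\gets u_r$ for all $r$.
3. While some matched paper is not in $\mathcal O$:
   - Choose such a paper $p$ for which $\mu(p)$ is its best admissible reviewer among those with $c_r>0$.
   - Append $p$ to $\mathcal O$, and decrease $c_{\mu(p)}$ by one.
4. Append the unmatched papers and return $\mathcal O$.

**Lemma 3.1.** *MRRR runs in polynomial time. If $C$ is local, each matched paper $p$ receives $\mu(p)$ in the first round of RRR on the returned order.*

*Proof.* Step 1 is one minimum-cost flow computation: scale the affinities to integers, multiply them by $nm+1$, and add the secondary objective.

We show that step 3 always has a choice. Call a matched paper outside $\mathcal O$ *waiting*, and let $g(p)$ be its best admissible reviewer with $c_r>0$. Since $c_{\mu(p)}>0$, we have $g(p)\succeq_p\mu(p)$. Suppose that the preference is strict for every waiting paper.

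If some $g(p)$ is not full under $\mu$, move $p$ to $g(p)$. Otherwise each $g(p)$ equals $\mu(p')$ for a waiting paper $p'$. The pointers $p\to p'$ then contain a cycle, and we move every paper $p$ on that cycle to $g(p)$. In both cases we obtain a matching with no less welfare and a larger secondary objective, a contradiction.

In the first round, the choosing paper has an empty bundle. By locality, it takes its best admissible reviewer that is not full. By induction along $\mathcal O$, every matched paper therefore takes $\mu(p)$, before any unmatched paper can stop the run. ∎

**Theorem 3.1.** *If $C$ is local, the order $\mathcal O$ returned by MRRR satisfies*
$$U(\mathcal O)\ \ge\ W\ \ge\ \mathrm{OPT}^*/k\ \ge\ \mathrm{OPT}/k.$$

*Proof.* The first inequality follows from Lemma 3.1 and nonnegativity. For the second, take an optimal feasible allocation and keep only the best reviewer of each paper. This is a matching, and every paper retains at least a $1/k$ fraction of its value. ∎

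Some restriction on $C$ is needed. Give each vertex of a graph a paper with one private reviewer of affinity $1$, and forbid this pair once a neighboring pair is assigned. Then $\mathrm{OPT}$ is the independence number, even for $k=1$.

GRRR starts with the empty order and repeatedly appends a paper that maximizes $U$. It has no guarantee in terms of $k$ alone, as we prove in Appendix A.

**Proposition 3.1.** *There are arbitrarily large instances with $k=2$, unit capacities, and no constraints on which the ratio of GRRR is at least $(n-1)/10$.*

### 3.1 Weakly Submodular Instances

We recall the hypothesis of Payan and Zick. Let $E=P\times[n]$ be the set of paper–position pairs. A set $Q\subseteq E$ defines an order $\mathcal O_Q$: sort $Q$ by position, break ties by paper index, and keep the first occurrence of each paper. For $\alpha\ge0$, put
$$f(Q)=U(\mathcal O_Q)\,|Q|^\alpha .$$
They assume that $f$ is non-decreasing on $2^E$ and *$\gamma$-weakly submodular* for some $\gamma\ge1$. The latter means that
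$$\gamma\big(f(X+e)-f(X)\big)\ge f(Y+e)-f(Y)\qquad\text{for all }X\subseteq Y\subseteq E,\ e\in E\setminus Y.$$

Many sets represent the same order. By using large ones, we show that monotonicity limits the effect of reordering.

**Lemma 3.2.** *If $n\ge2$ and $f$ is non-decreasing, then any two orders $\mathcal O,\mathcal O'$ of all papers satisfy $U(\mathcal O)\le e^{2\alpha/n}U(\mathcal O')$.*

*Proof.* Suppose first that $\mathcal O'$ arises by moving a paper $p$, which is not first in $\mathcal O$, to the front. We give each paper $q$ a position $h(q)$, weakly increasing along $\mathcal O$.

- If two consecutive papers of $\mathcal O$ have increasing indices, let those two share a position, and use the positions $2,\dots,n$.
- Otherwise use the positions $1,\dots,n$. In this case $p$ has a smaller index than the first paper.

Let $Q=\{(q,i):h(q)\le i\le n\}$. In both cases $\mathcal O_Q=\mathcal O$, $\mathcal O_{Q+(p,1)}=\mathcal O'$, and $|Q|\ge n(n-1)/2$. Monotonicity gives
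$$U(\mathcal O)\le\Big(1+\frac{2}{n(n-1)}\Big)^{\alpha}U(\mathcal O').$$
Any order can be turned into any other by at most $n-1$ moves to the front. Multiplying the inequalities proves the lemma. ∎

**Theorem 3.2.** *Let $n\ge4$, and suppose that $f$ is non-decreasing and $\gamma$-weakly submodular. Then every order of all papers, including those of MRRR and GRRR, has approximation ratio at most*
$$e^{2/n}\,\gamma^{\frac{2}{n\ln(n-1)}}\ <\ 1+\gamma .$$

*Proof.* We may assume $\mathrm{OPT}>0$. By Lemma 3.2, the order by index then has positive welfare. We claim that
$$\alpha\le1+\frac{\ln\gamma}{\ln(n-1)}.\tag{1}$$
This is clear if $\alpha\le1$. Otherwise take any paper $p$, and let $X=P\times\{1\}$, $e=(p,n)$, and $Y=E-e$. The sets $X$, $X+e$, $Y$, and $Y+e$ all represent the order by index. Cancelling its welfare and applying the mean value theorem, we get
$$\gamma\ \ge\ \frac{(n^2)^\alpha-(n^2-1)^\alpha}{(n+1)^\alpha-n^\alpha}\ \ge\ \frac{(n^2-1)^{\alpha-1}}{(n+1)^{\alpha-1}}=(n-1)^{\alpha-1}.$$
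This proves (1), and substituting (1) into Lemma 3.2 gives the stated ratio. For $n\ge4$ we have $e^{2/n}<2$ and $2/(n\ln(n-1))<1/2$. The ratio is therefore less than $2\sqrt\gamma\le1+\gamma$. ∎

For their CVPR dataset, Payan and Zick report $n=2623$ and a sampled estimate $\gamma=50.62$. At these values, Theorem 3.2 replaces $51.62$ by less than $1.002$. Sampling cannot certify $\gamma$, however. If two orders differ in welfare by a factor of two, the theorem forces $\gamma\ge n^{\Omega(n)}$. This is why a guarantee independent of $\gamma$ is needed.

## 4 Large Bundles

When $k$ is large, the later rounds give a further guarantee. In this section $C$ consists only of conflicts of interest.

*Plain round-robin* is RRR without the envy test, where a paper with no available reviewer passes instead of stopping the run. With unit capacities and no constraints, it has the same outcome as RRR: the test never rejects a reviewer, and a paper is stuck only when all reviewers are full. With larger capacities it need not be EF1.

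We model passing by giving each paper $k$ private dummy reviewers of affinity zero, ranked last. Each paper then picks in every round, and its picks strictly descend in its ranking. The next lemma extends that of Celine et al. (2025) to capacities.

**Lemma 4.1.** *Let $L=\lfloor\log_2n\rfloor+1$. Consider two runs $A$ and $B$ of plain round-robin under arbitrary orders, in which $p$ picks $a_p^t$ and $b_p^t$, respectively, in round $t$. Then $a_p^t\succeq_pb_p^{tL}$ for all $p$ and all $t\ge1$ with $tL\le k$.*

*Proof.* We use induction on $t$. Put $s_0=(t-1)L$. For every paper $q$, the induction hypothesis gives two facts, both vacuous when $t=1$:

1. No $b_q^s$ with $s>s_0$ is among $a_q^1,\dots,a_q^{t-1}$.
2. After round $s_0$ of $B$, each of $a_q^1,\dots,a_q^{t-1}$ is full or is held by $q$.

Suppose that $b_p^{tL}\succ_pa_p^t$. Let $Z$ be the set of reviewers that are full in $A$ just before $p$'s turn in round $t$. For $s_0\le s\le tL$, let $z_s$ be the total unused capacity of $Z$ after round $s$ of $B$. Let $K_s$ consist of the papers $q$ preceding $p$ in $A$ such that, after round $s$ of $B$, reviewer $a_q^t$ is neither full nor held by $q$.

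We first show that $z_s\le|K_s|$. Suppose $r\in Z$ has unused capacity $c>0$ after round $s$ of $B$. At least $c$ of its $u_r$ holders in $A$ do not hold it in $B$ at that time. By fact 2, they picked $r$ in round $t$ of $A$, so they belong to $K_s$. Different reviewers give different papers, which proves the inequality. In particular, $z_{s_0}\le n-1$.

Now let $s_0<s\le tL$. Every $q\in K_s+p$ satisfies $b_q^s\succ_qa_q^t$. For $q\in K_s$, this holds because $a_q^t$ was available in round $s$ of $B$ and was not chosen. For $p$, it follows from our supposition.

By fact 1, $q$ did not hold $b_q^s$ at its turn in round $t$ of $A$. That reviewer must therefore have been full, so $b_q^s\in Z$. Hence
$$z_{s-1}\ge z_s+|K_s|+1\ge2z_s+1 .$$
Applying this $L$ times gives $z_{s_0}\ge2^L-1\ge n$, a contradiction. ∎

**Theorem 4.1.** *For plain round-robin with arbitrary capacities and conflicts of interest, the order returned by MRRR has welfare within a factor*
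$$\min\{k,\ 2\lfloor\log_2n\rfloor+1\}$$
*of the best order. In particular, this ratio holds for RRR with unit capacities and no constraints.*

*Proof.* Let $A$ be the run on the returned order, and let $B$ be the run on an optimal order. The proofs of Lemma 3.1 and Theorem 3.1 apply unchanged. They give the factor $k$ and show that $A$ has welfare at least $W$.

For $s<L$ we have $v_p(b_p^s)\le v_p(b_p^1)$. For $t\ge1$ and $tL\le s<(t+1)L$, Lemma 4.1 gives $v_p(b_p^s)\le v_p(a_p^t)$. Therefore
$$v_p(B_p)\le(L-1)\,v_p(b_p^1)+L\,v_p(A_p).$$
The first round of $B$, with dummies removed, is a matching. Thus $\sum_pv_p(b_p^1)\le W$, and summing over $p$ gives the factor $2L-1$. ∎

The envy test prevents an extension to RRR with general capacities. The proof is in Appendix A.

**Proposition 4.1.** *For every fixed $\varepsilon>0$, it is NP-hard to find a $(k/4)$-approximately optimal order for RRR, even when $k\ge\max\{4,n^{1-\varepsilon}\}$, all capacities are at most two, and there are no constraints.*

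## 5 The Limits of Optimizing Orders

MRRR does not optimize any round after the first. We now show that for fixed $k$, no efficient algorithm has a better constant ratio, even if it abandons picking sequences.

**Theorem 5.1.** *Consider instances with unit capacities, no constraints, and $m\ge kn$. Unless P = NP, no polynomial-time algorithm always returns a feasible EF1 allocation of welfare at least $\mathrm{OPT}/\rho$, in either of the following cases:*

*(a) $k\ge2$ and $\varepsilon\in(0,1)$ are fixed, and $\rho=k-\varepsilon$;*

*(b) $k$ is part of the input, $n$ is sufficiently large, and $\rho=\log n/(\log\log n)^c$ for a suitable absolute constant $c$.*

We reduce from *clause systems*. Such a system has a set $Y$ of variables over an alphabet $\Sigma$, and $N$ clauses. Clause $j$ has a scope $Y_j\subseteq Y$ and an explicit list $T_j\subseteq\Sigma^{Y_j}$ of accepted assignments.

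Each clause will become a paper, and low-value *guard* papers will enforce consistency between clauses. Guards are grouped into committees. A suitable order keeps any one chosen guard of a committee supplied with reviewers for $k-1$ rounds. Yet a committee has fewer reviewers than guards, so it cannot supply all of its guards even once.

### 5.1 The Construction

Let $d$ be the least power of two with $d\ge k$. Let $X=[d]^{k-1}$, viewed as a set of strings, and let $D=|X|$.

We use a family $\Phi$ of maps $\Sigma\to X$ such that a uniformly random member takes independent uniform values on any four or fewer distinct symbols. To obtain one, embed $\Sigma$ in the smallest field of characteristic two with at least $\max\{|\Sigma|,D\}$ elements. Take all polynomials of degree at most three, and keep $\log_2D$ bits of their values. The size of $\Phi$ is polynomial in $|\Sigma|$ and $D$.

**Clause papers.** For each clause $j$, create a paper $p_j$. Create reviewers $e(j,\sigma,i)$ for all $\sigma\in T_j$ and $i\in[k]$, which we call the *experts of $p_j$*. Paper $p_j$ values each of its experts at $1$. Let $M$ be the total number of experts.

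**Committees.** For each $y\in Y$ and $\varphi\in\Phi$, create $M+1$ committees of *type* $(y,\varphi)$. A committee has one guard for each $x\in X$. For every string over $[d]$ of length $s\in\{0,\dots,k-2\}$, it also has a *pool* of $d^{k-2-s}$ reviewers. Guard $x$ has the following affinities:

- $(k-s)\delta$ for each reviewer in its committee's pool for the length-$s$ prefix of $x$;
- $\delta$ for each expert $e(j,\sigma,i)$ with $y\in Y_j$ and $\varphi(\sigma(y))=x$.

Here $\delta=\xi/(nk^2)$ for a rational parameter $\xi\in(0,1]$. The guards thus contribute at most $\xi$ to the welfare of any feasible allocation. Finally, add the fillers.

The instance has size polynomial in the size of the system, $|\Sigma|$, and $D$. The number of pool reviewers in a committee is
$$\sum_{s=0}^{k-2}d^s\,d^{k-2-s}=(k-1)d^{k-2}<D.\tag{2}$$

**Lemma 5.1.** *If some assignment $\psi:Y\to\Sigma$ satisfies every clause, then $\mathrm{OPT}\ge kN$.*

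*Proof.* Put the clause papers first. In a committee of type $(y,\varphi)$, let $x^*=\varphi(\psi(y))$, and order the guards by decreasing length of their common prefix with $x^*$. Let $\Pi_s$ be this committee's pool for the length-$s$ prefix of $x^*$.

We claim that, for $0\le s\le k-2$, the pool $\Pi_s$ is untouched before round $s+1$. In that round, it is emptied by the guards that share at least $s+1$ initial symbols with $x^*$.

We argue by induction on $s$. Only guards sharing at least $s$ initial symbols with $x^*$ value $\Pi_s$. By induction, they spend rounds $1,\dots,s$ on $\Pi_0,\dots,\Pi_{s-1}$, and those pools are then empty. So $\Pi_s$ is untouched and is their best option in round $s+1$. The guards sharing at least $s+1$ symbols come first, and there are exactly $d^{k-2-s}=|\Pi_s|$ of them. This proves the claim. In particular, $x^*$ takes only pool reviewers in rounds $1,\dots,k-1$.

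Now fix $j$, and consider the $k$ experts $e(j,\psi|_{Y_j},i)$. In any committee, only the guard $x^*$ can value them. Thus no paper other than $p_j$ takes one of them in the first $k-1$ rounds. In round $k$, paper $p_j$ picks before all guards. It therefore has an expert available at each of its $k$ turns and obtains value $k$. ∎

Conversely, an EF1 allocation determines a short list of values for each variable.

**Lemma 5.2.** *For every feasible EF1 allocation $A$, there are sets $\Lambda_y\subseteq\Sigma$ with $|\Lambda_y|\le2D^3$ that have the following property. For every $j$ and $y\in Y_j$, at most one expert $e(j,\sigma,i)\in A_{p_j}$ has $\sigma(y)\notin\Lambda_y$.*

*Proof.* Fix $y$. Whenever $y\in Y_j$ and $p_j$ holds two distinct experts $e(j,\sigma,i)$ and $e(j,\sigma',i')$, record the set $\{\sigma(y),\sigma'(y)\}$. Each recorded set has one or two elements.

Suppose that there are $D^3$ pairwise disjoint recorded sets $F_1,\dots,F_{D^3}$. Fix $x\in X$, and choose $\varphi\in\Phi$ uniformly. The events $\varphi(F_\ell)=\{x\}$ are pairwise independent, and each has probability at least $D^{-2}$. The number that occur has mean $\lambda\ge D$ and variance less than $\lambda$. By Chebyshev's inequality, the probability that none occurs is less than $1/D$. By a union bound over $X$, there is a $\varphi$ such that every $x\in X$ satisfies $\varphi(F_\ell)=\{x\}$ for some $\ell$.

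There are only $M$ experts, so in one of the $M+1$ committees of type $(y,\varphi)$ no guard holds an expert. By (2), some guard $x$ of that committee also holds none of the committee's pool reviewers. This guard has value zero. But $\varphi(F_\ell)=\{x\}$ for some $\ell$, so it has positive affinity for two reviewers held by one clause paper. This contradicts EF1.

A maximal family of pairwise disjoint recorded sets therefore has fewer than $D^3$ members. Let $\Lambda_y$ be its union. By maximality, $\Lambda_y$ meets every recorded set, which is the required property. ∎

### 5.2 Completing the Reduction

We use two known results on probabilistically checkable proofs.

**Label Cover** (Arora & Safra, 1998; Arora, Lund, Motwani, Sudan, & Szegedy, 1998; Raz, 1998). For every $\eta>0$ there are finite alphabets $\Sigma'$ and $\Sigma$ for which the following problem is NP-hard. The input is a left-regular bipartite graph with a map $\pi_{jy}:\Sigma'\to\Sigma$ on each edge $jy$. A labeling of the vertices satisfies $jy$ if $\pi_{jy}$ sends the label of $j$ to the label of $y$. One must distinguish instances in which some labeling satisfies all edges from those in which every labeling satisfies at most an $\eta$ fraction.

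**Low-error PCPs** (Dinur, Harsha, & Kindler, 2015, Theorem 5.1 of the full version). There are a constant $a$ and a polynomial-time reduction from 3SAT formulas of size $\nu$ to clause systems with $|\Sigma|\le\mathrm{poly}(\nu)$ and scopes of size at most $q=(\log\log\nu)^a$. Satisfiable formulas yield satisfiable systems. For unsatisfiable formulas, every assignment satisfies at most a fraction $\eta=2^{-\log\nu/(\log\log\nu)^a}$ of the clauses. There is one clause per random string of their verifier. In an accepting view, one answer determines all the others, so the lists $T_j$ can be written down in polynomial time.

*Proof of Theorem 5.1.* In both parts, Lemma 5.1 gives $\mathrm{OPT}\ge kN$ for satisfiable instances. We bound the welfare of an arbitrary feasible EF1 allocation in the other case, using the lists $\Lambda_y$ of Lemma 5.2. Give each variable $y$ an independent uniform value from $\Lambda_y$, or an arbitrary value if $\Lambda_y$ is empty.

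(a) Choose $\xi\le\varepsilon/(2k)$, and start from Label Cover with $\eta=\xi/(4kD^3)$. The variables are the right vertices. Each left vertex $j$ is a clause whose scope is its neighborhood, with
$$T_j=\{(\pi_{jy}(\ell))_{y\in Y_j}:\ell\in\Sigma'\}.$$
Since $D$ is constant, the reduction takes polynomial time.

Let $\beta$ be the fraction of clause papers that hold at least two of their experts. Suppose $p_j$ holds two, with assignments $\sigma$ and $\sigma'$. For each $y\in Y_j$, at least one of $\sigma(y)$ and $\sigma'(y)$ lies in $\Lambda_y$. So one of the two assignments lies in the lists on at least half of $Y_j$. Give $j$ a label that induces this assignment, and label the remaining left vertices arbitrarily.

By left-regularity, the expected fraction of satisfied edges is at least $\beta/(4D^3)$. Hence $\beta\le4D^3\eta=\xi/k$, and the welfare is at most
$$N+k\beta N+\xi\ \le\ (1+2\xi)N\ <\ \frac{kN}{k-\varepsilon}.$$
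An algorithm with ratio $k-\varepsilon$ would therefore distinguish the two cases.

(b) Start from the low-error system, repeating all clauses equally often so that $N\ge\nu$. Set
$$k=\big\lfloor\log\nu/(\log\log\nu)^{2a+2}\big\rfloor .$$
Then $\log D\le k\log(2k)=O\big(\log\nu/(\log\log\nu)^{2a+1}\big)$. So the reduction takes polynomial time, $\nu\le n\le\mathrm{poly}(\nu)$, and $k(2D^3)^q\eta\le1$ for large $\nu$.

Let $\beta$ now be the fraction of clause papers that hold more than $q$ of their experts. For such a paper $p_j$, each variable of $Y_j$ excludes at most one held expert. So some held expert has $\sigma(y)\in\Lambda_y$ for all $y\in Y_j$, and the random assignment satisfies clause $j$ with probability at least $(2D^3)^{-q}$.

It follows that $\beta\le(2D^3)^q\eta\le1/k$. The welfare is therefore at most $qN+k\beta N+\xi\le(q+2)N$. The gap between the two cases is $k/(q+2)$, which exceeds $\log n/(\log\log n)^{3a+3}$ for large $\nu$. ∎

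By Theorem 3.1, the factor $k$ is attainable against the larger benchmark $\mathrm{OPT}^*$. Thus, for fixed $k$ and local constraints, $k$ is also the exact approximation threshold for maximizing welfare among EF1 allocations with at most $k$ reviewers per paper, unless P = NP.

## 6 Conclusion

For a fixed number $k$ of reviewers per paper and local constraints, the best constant ratio for ordering papers in polynomial time is exactly $k$, unless P = NP. One matching computation attains it, with no submodularity assumption. For unit capacities, no constraints, and unbounded $k$, the best ratio is logarithmic in $n$ up to powers of $\log\log n$. Closing that gap remains open.

Our results concern the worst case, and we have not evaluated MRRR on conference data. The hard instances use papers whose affinities lie on very different scales. It would be useful to find properties of real affinity matrices that can be checked efficiently and that permit a ratio below $k$.

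## Appendix A. Missing Proofs

*Proof of Proposition 3.1.* Take papers $p_0,q_1,\dots,q_h,q'_1,\dots,q'_h$, so that $n=2h+1$. After the fillers come reviewers $a,b,c_1,\dots,c_h$, in this index order. Paper $p_0$ values $a$ and $b$ at $3$. Paper $q_i$ values $b$ and $c_i$ at $1$. Paper $q'_i$ values $c_i$ at $1/h$.

GRRR starts with $p_0$. Suppose its current order consists of $p_0$ followed by some of the $q'_i$. Appending another $q'_i$ gains $1/h$. If it appends some $q_i$ instead, that paper takes $b$ in the first round and gains at most $2$ in total, while $p_0$ loses $3$.

So GRRR places all the $q'_i$ before all the $q_i$, and its final welfare is $3+1+1=5$. An order starting with $q_1,\dots,q_h$ has welfare at least $h$. The ratio is at least $h/5=(n-1)/10$. ∎

*Proof of Proposition 4.1.* Let $G=(V,F)$ be a graph in which every vertex cover has size at least $\tau$. Deciding whether one has size exactly $\tau$ is NP-hard, by the standard reduction from 3SAT (Garey & Johnson, 1979).

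We make $k$ disjoint copies of the following gadget. Its reviewers are a *target* $r$ of capacity two, a reviewer $x_e$ for each edge $e$, reviewers $s_w$ and $a_w$ for each vertex $w$, and $\tau$ *spares*. Its papers are:

- a *vertex paper* for each $w$, which values $s_w$ at $4\delta$, $a_w$ at $3\delta$, each spare at $2\delta$, and $r$ at $\delta$;
- an *edge paper* $(e,w)$ for each edge $e$ and endpoint $w$, which values $x_e$ at $2\delta$ and $a_w$ at $\delta$;
- a *blocker*, which values $r$ at $3\delta$, and every $s_w$, $a_w$, and spare at $2\delta$.

One further paper $p_0$ values each of the $k$ targets at $1$. Add the fillers and set $\delta=1/(4kn)$, so that the papers other than $p_0$ contribute at most $1$ in total. Since $n=1+k(|V|+2|F|+1)$, a polynomially large $k$ satisfies $k\ge\max\{4,n^{1-\varepsilon}\}$.

Suppose $K$ is a cover of size $\tau$. Order $p_0$ first, then the vertex papers, then the edge papers, and then the blockers. For each edge, let the later of its two papers belong to an endpoint in $K$.

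In round 1, the vertex papers take the $s_w$ and each blocker takes its target. The vertices whose $a_w$ is taken by an edge paper form a cover contained in $K$, so they form $K$ itself. In round 2, the vertex papers take all remaining $a_w$ and all spares.

Each blocker therefore keeps value $3\delta$ for the rest of the run. It values any vertex paper's bundle in its gadget, together with $r$, at $4\delta$ or more after any one removal. From round 3 on, the envy test thus denies $r$ to every vertex paper. The test never denies a target to $p_0$, because every other paper values at most one target. Hence $p_0$ receives all targets, and $\mathrm{OPT}\ge k$.

Now suppose every cover is larger than $\tau$, and fix any order. Assume that some target $r$ is not full after round 2. In its gadget, the blocker then takes $r$ in round 1, and the vertex papers take the $s_w$. The vertices whose $a_w$ is taken in round 1 form a cover, so there are more than $\tau$ of them.

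In round 2, the paper of one such vertex $w$ finds no spare left and attempts $r$. The bundle $\{s_w,r\}$ passes the envy test: the only other paper that values $s_w$ is the blocker, which already has value at least $3\delta$. So $r$ becomes full, a contradiction.

All targets are therefore full after round 2. Paper $p_0$ receives at most two of them, and $\mathrm{OPT}\le3$. In the first case a $(k/4)$-approximation has welfare at least $4$, so it distinguishes the two cases. ∎
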